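# The price of data-dependent weights in macro-coverage guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-weighted conformal prediction guarantees a weighted average of group-conditional coverages, conditional on the group memberships of the calibration points. The weights may depend on those memberships. We determine the cost of letting them depend on more, such as the species observed within each genus. Suppose there are $K$ groups with $N$ calibration points each, and each point carries a mark (its label, for example) taking at most $L$ values within its group. Each group's weight is proportional to a known function of its own marks, with values in $[1,2]$. We measure cost by the *margin*: the extra coverage an oracle must target for its sets to contain ours. For fixed $\alpha\le 1/4$ and $K\to\infty$, the best worst-case margin is, up to constants,
$$N^{-1/2}\exp\big(-\Theta(N^2/(N+L))\big).$$
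The upper bound uses signed calibration weights and has a finite-sample coverage guarantee. The lower bound applies to all valid procedures and uses at most $L^3$ possible labels per group, of which at most $L$ occur. It forces sets of size linear in $K$ on problems where a single label already overcovers. For a common weighting rule on a fixed finite label set, we also characterize exactly when the margin can vanish.

## 1 Introduction

Split conformal prediction turns a score function and a calibration sample into prediction sets with guaranteed coverage (Vovk et al., 2005). When class frequencies are very unequal, its marginal guarantee says little about rare classes. Ding et al. (2026) therefore proposed averaging coverage over classes. More generally, given a grouping $g:\mathcal Y\to[K]$ and weights $w$, one can ask that
$$\sum_{k=1}^K w(k)\,\mathbb P\big(Y\in\mathcal C(X)\mid g(Y)=k\big)\ \ge\ 1-\alpha .$$

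Bhattacharyya, Ding and Barber (2026), henceforth BDB, achieve this with a weighted quantile of the calibration scores. They raise its level by $\max_k w(k)/N_k$, where $N_k$ is the number of calibration points in group $k$. With comparable weights this correction is $O(1/K)$, however small the groups are. Their guarantee holds conditional on the group memberships of the calibration points, and $w$ may depend on those memberships.

An analyst may want to use more than that. In plant identification, one might emphasize genera in which many species were observed, or genera on which the classifier made mistakes. Such weights are correlated with the scores that set the threshold. This creates a bias of order up to $N_k^{-1/2}$ in each group, and averaging over groups does not remove it. We ask whether any procedure can.

**Our contribution.** We consider weights proportional to known functions, with values in $[1,2]$, of each group's own calibration data. We keep BDB's conditioning on group memberships. Our lower bounds assume $\alpha\le1/4$ and sufficiently large $K$.

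For groups of size $N$ whose marks take at most $L$ values, we show that the optimal worst-case margin is $N^{-1/2}\exp(-\Theta(N^2/(N+L)))$ as $K\to\infty$ (Theorems 1 and 2). The transition is at the birthday scale $L\asymp N^2$. Well below it, almost all of the bias can be removed, even when $N$ is far too small to estimate the distribution of the marks. Above it, no procedure improves on raising the quantile level by order $N^{-1/2}$.

For a common rule on a fixed finite label set, the margin can vanish if and only if the rule is an average of functions that each omit one calibration point (Theorem 3). Finally, a procedure that is given the weights but not the rule behind them needs a margin of order $N^{-1/2}$, even with two labels per group (Proposition 1).

### 1.1 Related work

The closest results are those of BDB and of Bhattacharyya and Barber (2024), who introduced the group-weighted quantile and showed that its coverage bound is tight. Neither lets the weights depend on data within groups. Zhou and Sesia (2024) and Jin and Ren (2025) allow data-dependent selection, but they guarantee coverage given that the test point is selected, which is a different target.

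Estimating a data-dependent weighted sum of unknown means is a classical compound problem (Robbins, 1988; Zhang, 2005). For Gaussian observations with known variances and threshold rules, Chen et al. (2025) obtain nearly parametric rates as the number of means grows. Without a parametric model, we find an error that persists for any number of groups.

Our upper bound builds on sample amplification. Axelrod et al. (2020) showed that one additional draw from a distribution on $L$ points can be imitated once $N\gtrsim\sqrt L$; see also Axelrod et al. (2022). Feldman et al. (2026) apply amplification to data-dependent probability estimation under mean squared error. In our problem variance averages out across groups, so the relevant error is bias. We make it exponentially small with an alternating sum of amplifiers, in the manner of the iterated bootstrap (Hall and Martin, 1988).

Lower bounds for amplification do not give ours, because their distinguisher knows the distribution and our weighting rule does not. For small $L$ we use the standard fact that a binomial mixture determines only $N$ moments of its mixing distribution (see Tian et al., 2017). For large $L$ we construct a variant of Shamir's (1979) secret sharing. Its purpose resembles that of ad hoc private messaging (Beimel et al., 2017). Derivatives of polynomials were used in a related way by Woodruff and Yekhanin (2005).

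## 2 Method

We first define macro-coverage for data-dependent weights and then give a procedure that guarantees it.

*Setting.* Fix $\alpha\in(0,1)$, a score $s:\mathcal X\times\mathcal Y\to\mathbb R$, and a grouping $g:\mathcal Y\to[K]$ with $K\ge2$. The $n$ calibration points and the test point are i.i.d. from $P$. Let $P_k$ be the law of $(X,Y)$ given $g(Y)=k$, and let $F_k$ be the distribution function of the score under $P_k$.

All probabilities are conditional on $\mathcal H=\sigma(g(Y_1),\dots,g(Y_n))$. Thus the groups are independent, and group $k$ consists of a fixed number $N_k$ of i.i.d. draws from $P_k$, with scores $S_{k,i}$. We assume $N_k\ge1$, since empty groups can be given weight zero as in BDB.

### 2.1 Macro-coverage with data-dependent weights

A *mark* is a fixed function of $(X,Y)$, such as the label or the score. Let $M_{k,i}$ be the mark of the $i$th point in group $k$. A *rule* $a_k$ is a symmetric function of $N_k$ marks with values in $[1,2]$, and it may be chosen after seeing $\mathcal H$. The weights are
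$$w(k)=\frac{A_k}{A_1+\dots+A_K},\qquad A_k=a_k(M_{k,1},\dots,M_{k,N_k}).$$

Let $\mathcal P_L$ be the class of distributions under which the mark takes at most $L$ values in each group. These values need not be known. If $L=\infty$, or if only $L$ marks per group are possible, then $\mathcal P_L$ contains every distribution.

A possibly randomized procedure is *valid* over $\mathcal P_L$ if, for every $P\in\mathcal P_L$,
$$\operatorname{MacroCov}_{g,w}(\mathcal C\mid\mathcal H):=\mathbb E\Big[\sum_k w(k)\,P_k\big(Y\in\mathcal C(X)\big)\ \Big|\ \mathcal H\Big]\ge1-\alpha .$$
Here $P_k$ integrates over the test point only. For constant rules this is BDB's guarantee.

To measure efficiency, put $F_w=\sum_kw(k)F_k$, write $\mathsf Q$ for the quantile, and define the oracle set
$$\mathcal C^*_\varepsilon(x)=\{y:s(x,y)\le \mathsf Q_{1-\alpha+\varepsilon}(F_w)\},$$
with $\mathcal C^*_\varepsilon\equiv\mathcal Y$ if $\varepsilon\ge\alpha$. A procedure has *margin* $\varepsilon$ if, for every $P\in\mathcal P_L$,
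$$\mathbb P\big(\mathcal C(x)\subseteq\mathcal C^*_\varepsilon(x)\text{ for all }x\big)\ge1-1/K. \tag{1}$$
For constant rules, BDB's procedure has margin $O(\sqrt{\log K/K})$, by inequality (4) in Appendix A.

**Examples.**

1. *Error-focused weights.* The mark records whether the top prediction is wrong, so $L=2$. The rule is one plus the observed error rate.
2. *Richness weights.* The mark is the species. The rule is one plus the number of distinct species observed divided by $N_k$.
3. *Majority weights.* Each genus has five calibration points and two equally likely species, with scores uniform on $[0,1]$ and $[1,2]$ respectively. Set $A_k=2$ if the first species is in the majority, and $A_k=1$ otherwise. As $K\to\infty$, the weighted empirical share of the second species tends to $(21/32)/(3/2)=7/16$, although its true share is $1/2$. Inserting these weights into BDB's algorithm gives limiting miscoverage $8\alpha/7$ for $\alpha<7/16$.

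### 2.2 Signed label-weighted conformal prediction

The bias arises because each point influences its own weight. To remove that influence, we approximate the rule from the other $N-1$ marks, filling the gap with duplicates.

Fix a group and drop the index $k$. For $1\le j\le N/2$, let $a^{[j]}(m_1,\dots,m_{N-1})$ be the average of
$$a\big(m_{\pi(1)},m_{\pi(1)},\dots,m_{\pi(j)},m_{\pi(j)},\ m_{\pi(j+1)},\dots,m_{\pi(N-j)}\big)$$
over permutations $\pi$ of $[N-1]$. For an integer $0\le r\le N/2$, set
$$\tilde a=\sum_{j=1}^r(-1)^{j+1}\binom rj a^{[j]}. \tag{2}$$
Writing $M_{-i}$ for the marks other than the $i$th, give point $i$ the weight
$$\omega_i=\frac{A-\bar a+\tilde a(M_{-i})}{N},\qquad \bar a=\frac1N\sum_{l=1}^N\tilde a(M_{-l}). \tag{3}$$
These weights may be negative, but they sum to $A$. Each group therefore keeps the weight the analyst gave it. When $r=0$, they are the equal within-group weights used by BDB.

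Our bounds are stated in terms of
$$B_k=\frac{N_k^2}{N_k+L},\qquad \Psi_c=\frac1K\sum_{k=1}^K\frac{\exp(-cB_k)}{\sqrt{N_k}}.$$

**Algorithm 1** (Signed label-weighted conformal prediction).

*Input:* calibration data, $s$, $g$, the rules $a_k$, $L$ and $\alpha$.

1. In each group, compute $\omega_{k,i}$ from (2)–(3) with $r_k=\lfloor\min\{B_k/32,\ \tfrac14\log_2K\}\rfloor$.
2. Set $\widehat F(t)=\sum_{k,i}\omega_{k,i}\mathbf 1\{S_{k,i}\le t\}\big/\sum_kA_k$.
3. Set $\Delta=K^{-1}\sum_k2^{-r_k}N_k^{-1/2}+8K^{-1/4}\sqrt{\log(4K)}$.
4. Set $\alpha'=\alpha-\Delta-1/K$. If $\alpha'\le0$, return $\mathcal C\equiv\mathcal Y$. Otherwise return $\mathcal C(x)=\{y:s(x,y)\le\widehat q\}$, where $\widehat q=\min\{t:\widehat F(t)\ge1-\alpha'\}$.

**Theorem 1.** *For any $2\le L\le\infty$, any counts $N_k\ge1$ and any rules, Algorithm 1 is valid over $\mathcal P_L$ and has margin*
$$4\Psi_{1/50}+21K^{-1/4}\sqrt{\log(4K)}.$$

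The proof is in Appendix A.

## 3 Lower bounds

Our lower bounds apply to arbitrary prediction sets, including those that do not threshold the score. We say that a procedure *fails at margin $\varepsilon$* under $P$ if (1) is violated and, in addition,

- (a) with probability at least $1-1/K$, we have $|\mathcal C^*_\varepsilon(x)|\le1$ for all $x$;
- (b) $\mathbb E|\mathcal C(X_{n+1})|\ge\varepsilon K/32$.

In words, a single label achieves coverage $1-\alpha+\varepsilon$, yet the procedure returns on average a number of labels linear in $K$.

### 3.1 Main result: the margin is unavoidable

**Theorem 2.** *Let $\alpha\le1/4$ and $2\le L<\infty$. Fix counts $N_k\ge1$ such that $K/\log K\ge2\cdot10^6\,\Psi_{22}^{-2}$. There are a label space with at most $L^3$ labels per group, a feature space, a score, and rules whose marks are the labels, with the following property. Every procedure that is valid over $\mathcal P_L$ fails at margin*
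$$\varepsilon=\alpha\Psi_{22}/600$$
*under some $P\in\mathcal P_L$. The rule $a_k$ depends only on $(N_k,L)$ and is known to the procedure. Groups with $L<8N_k$ need only two labels.*

For $N_k\equiv N$ and $K\to\infty$, Theorems 1 and 2 place the optimal worst-case margin between
$$\frac{\alpha}{600\sqrt N}\exp\Big(-\frac{22N^2}{N+L}\Big)\qquad\text{and}\qquad\frac4{\sqrt N}\exp\Big(-\frac{N^2}{50(N+L)}\Big).$$
It is exponentially small in $N$ when $L\lesssim N$, and of order $N^{-1/2}$ when $L\gtrsim N^2$.

The proof, in Appendix B, constructs two populations of groups that yield identically distributed calibration data but different weighted coverage. Each label is easy or hard, and it carries a share of a secret pair $(d,t)$. Any $N$ shares at distinct locations, of which $j$ are hard, reveal $t-jd$ and nothing else about the pair. The rule reads this value.

In one population the value is pure noise. In the other, it tends to raise the weight of groups whose samples look easier than the groups really are. The sample is used up in computing the weight, so no point is left to detect this dependence.

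### 3.2 Rules with vanishing margin

Theorem 2 concerns the worst rule. The next result treats each rule separately. Call a rule *leave-one-out* if
$$a(m_1,\dots,m_N)=\frac1N\sum_{i=1}^N\tilde a(m_{-i})$$
for some symmetric real-valued function $\tilde a$ of $N-1$ marks.

**Theorem 3.** *Let $\alpha\le1/4$. Suppose that each group has $N$ calibration points and exactly $L$ possible labels, where $2\le L<\infty$. Let all groups use the same rule $a:[L]^N\to[1,2]$ on their labels, and let $K\to\infty$.*

1. *If $a$ is leave-one-out, then for every score there is a procedure that is valid for all distributions and has margin $O(\sqrt{\log K/K})$, with a constant depending on $a$.*
2. *Otherwise there is $\varepsilon>0$, depending only on $a$ and $\alpha$, such that the following holds for all large $K$. For a suitable feature space and score, every procedure that is valid for all distributions fails at margin $\varepsilon$ under some $P$.*

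The error-focused rule is leave-one-out when $N\ge2$, as is any U-statistic of order less than $N$. The richness rule is not, when $N\ge2$ and $L\ge3$. Appendix C verifies this last claim and proves the theorem.

### 3.3 Weights without a declared rule

BDB's algorithm takes the weights as input without asking how they were chosen. The exponential improvement is impossible for procedures of this kind.

**Proposition 1.** *Let $\alpha\le1/4$ and $K/\log K\ge5\cdot10^5\,\Psi_0^{-2}$, and give each group two labels, which serve as marks. There are a feature space and a score with the following property. Suppose a procedure sees only the data and $A_1,\dots,A_K$, and is valid for all distributions and all rules. Then it fails at margin $\alpha\Psi_0/300$ for some distribution and some constant rules.*

The proof is also in Appendix C.

## 4 Discussion

Label-weighted conformal prediction is efficient because errors in small groups cancel across groups. In the setting of Theorem 3, this cancellation can be preserved exactly for the leave-one-out rules. For the worst rule, the error that remains is governed by $N^2/(N+L)$. This suggests declaring the rule in advance and basing it on coarse marks, such as binned scores.

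*Limitations and future work.* Our constants are conservative, and we do not claim that the $K^{-1/4}$ term or the dependence on $\alpha$ is optimal. The upper bound covers bounded rules that use only their own group's data. The lower bounds concern the guarantee conditional on $\mathcal H$, so they apply to stratified sampling but do not address a guarantee averaged over random group sizes.

The matching bounds are stated in terms of the number of marks that occur. If $L$ is instead the number of possible labels, Theorem 1 still applies. Theorem 2 then matches it for $L<8N$ and for $L\ge N^6$. We leave the intermediate range open.

## A Proof of Theorem 1

Define
$$T_k(t)=\sum_i\omega_{k,i}\big(\mathbf 1\{S_{k,i}\le t\}-F_k(t)\big).$$
Since $\sum_i\omega_{k,i}=A_k$, we have $\widehat F-F_w=\sum_kT_k/\sum_kA_k$. We first bound the mean of $T_k$ and then the fluctuations of the sum.

**Lemma 1.** *If $P\in\mathcal P_L$ and $0\le r_k\le B_k/32$, then $|\mathbb ET_k(t)|\le2^{-r_k}N_k^{-1/2}$ for all $t$.*

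*Proof.* Drop the index $k$ and fix $t$. If $r=0$, then $\mathbb ET$ is the covariance of $A$ with the empirical distribution function at $t$. Its absolute value is at most $1/(4\sqrt N)$.

Now let $r\ge1$, so that $L<\infty$ and $N\ge32r$. Let $\theta$ be the law of the mark, restricted to its support, and put
$$f(m)=\mathbb P(S\le t\mid M=m)-F(t).$$
Then $\mathbb Ef=0$, $|f|\le1$ and $\|f\|\le1/2$. All norms are $L^2$ norms under products of $\theta$.

*Step 1: the bias is a derivative.* Since $\tilde a(M_{-i})$ is independent of point $i$,
$$N\,\mathbb ET=\mathbb E\Big[(A-\bar a)\sum_if(M_i)\Big]=\frac{d}{d\eta}\mathbb E_{\theta_\eta}[A-\bar a]\Big|_{\eta=0},\qquad\theta_\eta=(1+\eta f)\theta .$$
Define a signed measure on pairs by $\kappa_\theta(m,m')=\theta(m)\theta(m')-\theta(m)\mathbf 1\{m=m'\}$. Expanding its $r$th tensor power and using (2) and the symmetry of $a$ gives
$$\mathbb E_\theta[A-\bar a]=\int a\ d\big(\kappa_\theta^{\otimes r}\otimes\theta^{\otimes(N-2r)}\big).$$
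The same identity holds for $\theta_\eta$. At $\eta=0$, the density of $\kappa_{\theta_\eta}$ with respect to $\theta\otimes\theta$ has value $-G_0$ and derivative $-G_1$, where
$$G_0(m,m')=\frac{\mathbf 1\{m=m'\}}{\theta(m)}-1,\qquad G_1(m,m')=f(m)\frac{\mathbf 1\{m=m'\}}{\theta(m)}-f(m)-f(m').$$
By the product rule and symmetry,
$$(-1)^rN\,\mathbb ET=(N-2r)\,\mathbb E\big[A\cdot(G_0^{\otimes r}\otimes f)\big]+r\,\mathbb E\big[A\cdot(G_1\otimes G_0^{\otimes(r-1)})\big].$$
The two tensor products are evaluated at the first $2r+1$ and the first $2r$ marks, respectively.

*Step 2: symmetrization.* Let $G$ be a function of $\ell$ marks that has mean zero in each argument, and let $G^{\rm sym}$ be its symmetrization. Because $a$ is symmetric, $\mathbb E[AG]$ is unchanged if $G$ is replaced by the average of $G^{\rm sym}$ over all $\ell$-subsets of the sample. The terms of this average are centered and orthogonal, and $\operatorname{Var}A\le1/4$. Hence
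$$|\mathbb E[AG]|\le\tfrac12\binom N\ell^{-1/2}\|G^{\rm sym}\|.$$
This applies to both terms in Step 1, since $G_0$, $G_1$ and $f$ have mean zero in each argument.

*Step 3: the norms.* The mean-zero functions of one mark form a space of dimension $D\le L-1$. Choose an orthonormal basis $\phi_1,\dots,\phi_D$ that diagonalizes the form $(\phi,\psi)\mapsto\mathbb E[f\phi\psi]$. Then
$$G_0=\sum_l\phi_l\otimes\phi_l,\qquad G_1=\sum_l\lambda_l\,\phi_l\otimes\phi_l,\qquad|\lambda_l|\le1 .$$

Put $\nu=\|(G_0^{\otimes r})^{\rm sym}\|$. In the product basis, the coefficients of $G_1\otimes G_0^{\otimes(r-1)}$ are bounded in absolute value by the nonnegative coefficients of $G_0^{\otimes r}$. Its symmetrization therefore has norm at most $\nu$. Symmetrizing first over $2r$ arguments and then over all of them shows that $\|(G_0^{\otimes r}\otimes f)^{\rm sym}\|\le\nu/2$.

Next, $\nu^2=\langle G_0^{\otimes r},(G_0^{\otimes r})^{\rm sym}\rangle$. This is an average over the $(2r-1)!!$ pairings of $[2r]$. Each pairing contributes the number of sequences $(l_1,l_1,\dots,l_r,l_r)$ that are constant on its pairs. By Wick's formula these numbers sum to $\mathbb E|Z|^{2r}$, where $Z$ is standard normal in $\mathbb R^D$. Thus
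$$\nu^2=\frac{D(D+2)\cdots(D+2r-2)}{(2r-1)!!}.$$

*Step 4: conclusion.* Set $\zeta^2=\nu^2/\binom N{2r}$. Using $D+2r\le L+N$ and $N-2r\ge N/2$,
$$\zeta^2=\prod_{i=1}^r\frac{2i(D+2i-2)}{(N-2i+2)(N-2i+1)}\le r!\,(8/B)^r .$$
Since $\binom N{2r+1}=\binom N{2r}\frac{N-2r}{2r+1}$, Steps 1–3 give
$$N|\mathbb ET|\le\frac\zeta2\Big(\tfrac12\sqrt{(N-2r)(2r+1)}+r\Big)\le\frac\zeta2\sqrt{N(2r+1)} .$$
Finally, $(2r+1)r!\le3r^r$, so $|\mathbb ET|\le(8r/B)^{r/2}N^{-1/2}\le2^{-r}N^{-1/2}$. ∎

**Lemma 2.** *Suppose the weights $\omega_{k,i}$ depend only on group $k$'s data and satisfy $\sum_i\omega_{k,i}=A_k$, $\sum_i|\omega_{k,i}|\le W$ and $\sup_t|\mathbb ET_k(t)|\le\beta_k$. Let*
$$\Delta\ge\frac1K\sum_k\beta_k+4W\sqrt{\frac{\log(4K)}K}.$$
*Then steps 2 and 4 of Algorithm 1 give a valid procedure with margin $2\Delta+1/K$.*

*Proof.* Write $T_k=U_k^+-U_k^-$, where
$$U_k^+(t)=\sum_i\omega_{k,i}^+\mathbf 1\{S_{k,i}\le t\},\qquad U_k^-(t)=\sum_i\omega_{k,i}^-\mathbf 1\{S_{k,i}\le t\}+A_kF_k(t).$$
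Both functions are right-continuous and increase from $0$ to $\sum_i\omega_{k,i}^+\le W$.

Let $\bar U$ be the average over $k$ of either one. Partition the line at the points where $\mathbb E\bar U$ crosses multiples of $W/K$. By monotonicity, $\sup_t|\bar U-\mathbb E\bar U|$ is at most $W/K$ plus the largest of at most $2K$ deviations: those at the partition points, at their left limits, and at $+\infty$.

By Hoeffding's inequality, each deviation exceeds $W\sqrt{\log(4K)/K}$ with probability at most $1/(8K^2)$. A union bound over both signs, together with $\sum_kA_k\ge K$, gives
$$\mathbb P\Big(\sup_t|\widehat F(t)-F_w(t)|\le\Delta\Big)\ge1-1/K. \tag{4}$$

Validity is immediate if $\alpha'\le0$. Otherwise $\widehat q$ exists, because $\widehat F$ is a right-continuous step function with limits $0$ and $1$. On the event in (4), $F_w(\widehat q)\ge1-\alpha+1/K$. The expected miscoverage is therefore at most $(\alpha-1/K)+1/K=\alpha$.

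For the margin, we may assume $\varepsilon:=2\Delta+1/K<\alpha$, so that $\alpha'>0$. Let $t^*=\mathsf Q_{1-\alpha+\varepsilon}(F_w)$. On the same event, $\widehat F(t^*)\ge1-\alpha+\varepsilon-\Delta=1-\alpha'$. Hence $\widehat q\le t^*$. ∎

*Proof of Theorem 1.* The values of $\tilde a$ in (2) lie in an interval of length $2^r-1$. Therefore $\sum_i|\omega_{k,i}|\le2^{r_k}+1\le2K^{1/4}$. By Lemma 1, the $\Delta$ in Algorithm 1 meets the requirement of Lemma 2. Substituting $2^{-r_k}\le2e^{-B_k/50}+2K^{-1/4}$ into $2\Delta+1/K$ gives the stated margin. ∎

## B Proof of Theorem 2

### B.1 Reduction to a single group

Consider one group with $N$ points and a finite set of labels, each designated *easy* or *hard*. For a label distribution $\theta$, let $q$ be the probability of a hard label.

A *matched pair* consists of two finitely supported priors $\Pi^0,\Pi^1$ on pairs $(\theta,a)$, all with $q\in[1/4,3/4]$, under which $(Y_1,\dots,Y_N,A)$ has the same law. Its *gap* is
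$$\mathbb E^1[Aq]-\mathbb E^0[Aq].$$
For Theorems 2 and 3, both priors use one fixed rule, so knowing the rule gives the procedure no further information. Only Proposition 1 uses random rules.

**Lemma 3.** *Let $\alpha\le1/4$. Suppose each group has a matched pair, the average gap is at least $\Gamma\in(0,1]$, and $K\Gamma^2\ge200\log K$. Then there are a feature space, a score and a law of $X$ given $Y$ with the following property. Any procedure based on the data and $A_1,\dots,A_K$ that is valid on the support of $\bigotimes_k\Pi_k^1$ fails at margin $\varepsilon=\alpha\Gamma/6$ at some point of the support of $\bigotimes_k\Pi_k^0$.*

*Proof.* Draw the groups independently from $\Pi^b_k$, for $b=0$ or $1$. Put $J_b=K^{-1}\sum_k\mathbb E^b[A_kq_k]$ and $\bar A=K^{-1}\sum_k\mathbb E^bA_k$. The latter does not depend on $b$. Define
$$\gamma=\frac{2\alpha\bar A}{J_0+J_1}\in\Big[\frac{4\alpha}3,\,4\alpha\Big]\subseteq(0,1].$$

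Take $\mathcal X=\mathcal Y\cup\{\bot\}$ and $s(x,y)=\mathbf 1\{x\ne y\}$. Given $Y$, set $X=\bot$ with probability $\gamma$ if $Y$ is hard. In all other cases set $X=Y$. The procedure's input then has the same law for $b=0$ and $b=1$.

The set $\{y:s(x,y)\le0\}$ contains at most one label and is empty at $\bot$. Its weighted miscoverage is
$$\mu=\gamma\sum_kw(k)q_k=\alpha+\frac{T}{K^{-1}\sum_kA_k},\qquad T=\frac1K\sum_kA_k(\gamma q_k-\alpha).$$
The choice of $\gamma$ gives $\mathbb E^1T=-\mathbb E^0T\ge\gamma\Gamma/2$. Since $\alpha/\gamma\in[1/4,3/4]$, each summand lies in an interval of length $\gamma$. By Hoeffding's inequality, a one-sided deviation of $\gamma\Gamma/4$ has probability at most $e^{-K\Gamma^2/8}\le K^{-2}$. Hence
$$\mathbb P^0(\mu>\alpha-\gamma\Gamma/8)\le K^{-2},\qquad\mathbb P^1(\mu<\alpha+\gamma\Gamma/8)\le K^{-2}. \tag{5}$$
The hypothesis implies $K\Gamma>128$. Using also $\mu\ge0$ and $\alpha+\gamma\Gamma/8\le\gamma$, we obtain $\mathbb E^1\mu\ge\alpha+\gamma\Gamma/16$.

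Let $G$ be the fraction of groups that have a label in $\mathcal C(\bot)$. Every other group has miscoverage at least $\gamma q_k$, and $w(k)\le2/K$. The weighted miscoverage of $\mathcal C$ is thus at least $\mu-2\gamma G$. Validity now yields
$$\mathbb E^0G=\mathbb E^1G\ge\Gamma/32 .$$

Call a draw from $\bigotimes_k\Pi_k^0$ *good* if, given that draw, $\mu\le\alpha-\varepsilon$ with probability at least $1-1/K$. Since $\varepsilon\le\gamma\Gamma/8$, Markov's inequality and (5) show that a draw fails to be good with probability at most $1/K\le\Gamma/64$. As $G\le1$, some good draw has $\mathbb EG\ge\Gamma/64$. Fix it.

When $\mu\le\alpha-\varepsilon$, the oracle threshold is $0$, which gives (a). In every group $P_k(X=\bot)\ge\alpha/3$, so
$$\mathbb E|\mathcal C(X_{n+1})|\ge\frac\alpha3\cdot\frac{K\Gamma}{64}=\frac{\varepsilon K}{32},$$
which is (b). Finally, $\mathcal C(\bot)$ is nonempty with probability at least $\Gamma/64>2/K$, while $\mathcal C^*_\varepsilon(\bot)$ is nonempty with probability at most $1/K$. So (1) is violated. ∎

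Theorem 2 follows from Lemma 3 with $\Gamma=\Psi_{22}/100$, once we construct a suitable matched pair for each $N$ and $L$. The pair must use a fixed rule, at most $L^3$ labels, and distributions supported on at most $L$ labels. With $B=N^2/(N+L)$, it must have
$$\text{gap}\ \ge\ \frac{e^{-22B}}{100\sqrt N}. \tag{6}$$

### B.2 The case $L<8N$

Use one easy and one hard label. Let $A=2$ if all $N$ labels are hard, and $A=1$ otherwise. Then $\mathbb E[Aq\mid q]=q+q^{N+1}$.

For $l=0,\dots,N+1$, give the point $q_l=\frac14+\frac l{2(N+1)}$ the mass $2^{-N}\binom{N+1}l$. Let $\Pi^1$ consist of the points with $l\equiv N+1\pmod2$, and let $\Pi^0$ consist of the rest.

Then $\mathbb E^1-\mathbb E^0$ is $2^{-N}$ times an $(N+1)$st finite difference. It annihilates polynomials in $q$ of degree at most $N$, so the pair is matched. Its gap is
$$2^{-N}\frac{(N+1)!}{(2(N+1))^{N+1}}\ge\frac{(4e)^{-N}}{2e}.$$
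Since $B>N/9$ and $9\log(4e)<22$, inequality (6) holds.

### B.3 The case $L\ge8N$

By Bertrand's postulate, choose a prime $p\in(L/4,L/2]$. Then $p>2N$.

**The labels.** A label is a tuple $(c,\xi,z,z')\in\{0,1\}\times\mathbb F_p^3$, and it is hard when $c=1$. There are $2p^3\le L^3$ labels.

Take a number $q$ and polynomials $h,u$ over $\mathbb F_p$ with $\deg h\le N$ and $\deg u\le N-1$. They define a distribution $\theta$ as follows. Draw $c\sim\text{Bernoulli}(q)$ and, independently, a uniform $\xi\in\mathbb F_p$. Then set
$$z=h(\xi),\qquad z'=u(\xi)-c\,h'(\xi),$$
where $h'$ is the formal derivative. The support of $\theta$ has size $2p\le L$.

Let $d$ be the coefficient of degree $N$ in $h$, and let $t$ be the coefficient of degree $N-1$ in $u$. Under both priors, the other $2N-1$ coefficients are i.i.d. uniform and independent of $(q,d,t)$.

**Lemma 4.** *Fix $(c_i,\xi_i)_{i\le N}$ and let $j=\sum_ic_i$. Consider the law of $\mathbf z=(z_i,z_i')_{i\le N}$ given $(d,t)$.*

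1. *If the $\xi_i$ are not all distinct, this law does not depend on $(d,t)$.*
2. *If they are distinct, it is uniform on $\{\mathbf z:V(\mathbf z)=t-jd\}$, where $V$ is a nonzero linear functional determined by $(c_i,\xi_i)_{i\le N}$. The value of $V$ is unchanged when the $N$ labels are reordered.*

*Proof.* Let $\Phi:\mathbb F_p^{2N+1}\to\mathbb F_p^{2N}$ be the linear map $(h,u)\mapsto\mathbf z$, and let $H(\xi)=\prod_i(\xi-\xi_i)$.

Suppose some point repeats. Given $(d,t)$, take $h=dH$. Then $h'$ vanishes at every repeated point, so the conditions $u(\xi_i)=c_ih'(\xi_i)$ are consistent. They involve at most $N-1$ distinct points, so they have a solution $u$ with top coefficient $t$. Thus $\ker\Phi$ contains an element with any prescribed $(d,t)$. Translation by this element proves part 1.

Suppose the points are distinct. An element of $\ker\Phi$ must have $h=dH$, and Lagrange interpolation then gives
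$$u(\xi)=d\sum_ic_i\frac{H(\xi)}{\xi-\xi_i},\qquad\text{so that}\qquad t=jd .$$
The kernel is one-dimensional, so $\Phi$ is onto. The nonzero functional $t-jd$ vanishes on the kernel, so it equals $V\circ\Phi$ for a unique nonzero $V$. Uniqueness gives invariance under reordering.

No nonzero element of the kernel has $d=0$. Hence $\Phi$ is injective on the $p^{2N-1}$ pairs $(h,u)$ with given $(d,t)$. It maps them into the hyperplane $\{V=t-jd\}$, which has the same cardinality. This proves part 2. ∎

**The rule.** Set $A=\frac32+\frac12\cos(2\pi V/p)$ if the $\xi_i$ are distinct, and $A=\frac32$ otherwise.

**Two binomial estimates.** Let $\tau=1/(2\sqrt N)$, and let $q_\sigma=(1+\sigma\tau)/2$ for $\sigma=\pm1$. Let $b_\sigma$ be the $\text{Binomial}(N,q_\sigma)$ mass function, and write $e_p(v)=\exp(2\pi \mathrm iv/p)$. Since $p>N$, Fourier inversion gives, for $0\le j\le N$,
$$b_\sigma(j)=\sum_{d\in\mathbb F_p}\widehat b_\sigma(d)\,e_p(jd),\qquad\widehat b_\sigma(d)=\frac1p\big(1-q_\sigma+q_\sigma e_p(-d)\big)^N .$$
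Representing $d$ by an integer with $|d|<p/2$,
$$p\,|\widehat b_\sigma(d)|=\big(1-(1-\tau^2)\sin^2(\pi d/p)\big)^{N/2}\le\exp\big(-\tfrac32Nd^2/p^2\big).$$
So $R:=\sum_d|\widehat b_\sigma(d)|$ does not depend on $\sigma$. Comparison with a Gaussian integral gives
$$\max_jb_\sigma(j)\le R\le\frac1p+\sqrt{\frac{2\pi}{3N}}\le\frac2{\sqrt N}.$$
Also, since $4^{-N}\binom{2N}N\ge1/(2\sqrt N)$ and $(1-\tau^2)^N\ge3/4$,
$$\sum_jb_+(j)b_-(j)=\binom{2N}N\Big(\frac{1-\tau^2}4\Big)^N\ge\frac3{8\sqrt N}.$$
Together these yield
$$\rho:=\frac\tau R\sum_jb_+(j)b_-(j)\ge\frac3{32\sqrt N}. \tag{7}$$

**The priors.** Under both priors, $\sigma$ is a uniform sign and $q=q_\sigma$. Given $\sigma$, the pair $(d,t)$ is uniform under $\Pi^0$. Under $\Pi^1$ it has mass function
$$\frac{|\widehat b_{-\sigma}(d)|+\sigma\operatorname{Re}\big[\widehat b_{-\sigma}(d)\,e_p(t)\big]}{pR},$$
which is nonnegative and sums to one.

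The variables $\sigma$ and $(c_i,\xi_i)_{i\le N}$ have the same joint law under both priors. Condition on them. If some $\xi_i$ repeats, Lemma 4 shows that the law of $\mathbf z$ is the same under both priors.

Otherwise, $\mathbf z$ is uniform on a level set of $V$ given the value of $V$. Under $\Pi^0$ that value is uniform. Under $\Pi^1$, summing over $d$ with $t=v+jd$ gives
$$\mathbb P^1\big(V=v\mid\sigma,(c_i,\xi_i)_i\big)=\frac1p\Big(1+\frac{\sigma\,b_{-\sigma}(j)}R\cos\frac{2\pi v}p\Big). \tag{8}$$
Given $(c_i,\xi_i)_i$, the probability of $\sigma$ is proportional to $b_\sigma(j)$. Because $\sum_\sigma\sigma\,b_\sigma(j)b_{-\sigma}(j)=0$, averaging (8) over $\sigma$ gives the uniform law. The pair is therefore matched.

**The gap.** Since $p>2N$, the $\xi_i$ are distinct with probability
$$\pi_0=\prod_{i=0}^{N-1}(1-i/p)\ge e^{-N^2/p}\ge e^{-4N^2/L}\ge e^{-5B}.$$
As $p\ge3$, the average of $\cos^2(2\pi v/p)$ over $v$ is $1/2$. By (8), the gap is
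$$\pi_0\sum_\sigma\frac{q_\sigma}2\sum_jb_\sigma(j)\,\frac{\sigma\,b_{-\sigma}(j)}{4R}=\frac{\pi_0\,\rho}8\ge\frac{3e^{-5B}}{256\sqrt N}.$$
This establishes (6) and completes the proof of Theorem 2. ∎

## C Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Suppose $a$ is leave-one-out, and use the weights $\omega_i=\tilde a(M_{-i})/N$. They sum to $A$. Each is independent of its own point, so $\mathbb ET_k\equiv0$. Lemma 2, with $\beta_k=0$ and $W=\max|\tilde a|$, proves part 1.

For part 2, view $\Lambda(\theta)=\mathbb E_\theta A$ as a polynomial in $L-1$ affine coordinates on the simplex. The multinomial probabilities for $\ell$ draws form a basis of the polynomials of degree at most $\ell$. Taking expectations is therefore a linear bijection from symmetric functions of $\ell$ labels to these polynomials.

If $\deg\Lambda\le N-1$, then $\Lambda(\theta)=\mathbb E_\theta\tilde a$ for some symmetric function $\tilde a$ of $N-1$ labels. Injectivity for $\ell=N$ then shows that $a$ is leave-one-out. So in part 2 we have $\deg\Lambda=N$.

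Designate label 1 as the only hard label. Then $q\Lambda$ has degree $N+1$. The set $\Theta=\{\theta:1/4\le q\le3/4\}$ has nonempty interior, so $q\Lambda$ does not agree on $\Theta$ with any polynomial of degree at most $N$.

Point evaluations span the dual of any finite-dimensional space of functions. Hence some finitely supported signed measure on $\Theta$ annihilates all polynomials of degree at most $N$ and gives $q\Lambda$ a positive integral. Its total mass is zero. Its normalized positive and negative parts form a matched pair with a positive gap depending only on $a$. Lemma 3 proves part 2. ∎

For the richness rule,
$$\Lambda(\theta)=1+\frac1N\sum_y\big(1-(1-\theta(y))^N\big).$$
Along a line with direction $(2,-1,-1,0,\dots,0)$, the coefficient of degree $N$ is $-((-2)^N+2)/N$. This is nonzero for $N\ge2$, so the rule is not leave-one-out.

*Proof of Proposition 1.* Fix a group, choose any prime $p>2N$, and take $q_\sigma$, $b_\sigma$, $R$ and $\rho$ from Section B.3. Use one easy and one hard label, with $q=q_\sigma$ for a uniform sign $\sigma$.

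Under $\Pi^0$, the rule is the constant $1$ or $2$, chosen by an independent fair coin. Under $\Pi^1$, it is a function $a(j)$ of the number $j$ of hard labels. Its values lie in $\{1,2\}$ and are independent given $\sigma$, with
$$\mathbb P(a(j)=2\mid\sigma)=\frac12\Big(1+\frac{\sigma\,b_{-\sigma}(j)}R\Big).$$

The cancellation following (8) shows that, under both priors, $A$ is a fair coin given the labels. So the pair is matched. By (7), its gap is
$$\sum_\sigma\frac{q_\sigma}2\sum_jb_\sigma(j)\,\frac{\sigma\,b_{-\sigma}(j)}{2R}=\frac\rho4\ge\frac1{50\sqrt N}.$$
Apply Lemma 3 with $\Gamma=\Psi_0/50$. The failure occurs in the support of $\bigotimes_k\Pi_k^0$, where every rule is constant. ∎
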